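\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Explicit Maximal Social Welfare Relations under Strong Pareto and Permutation Invariance:\\ Existence and Absolute Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Consider a countably infinite population whose welfare levels range over a real interval. Call a preorder \emph{maximal} if it satisfies Strong Pareto and Permutation Invariance and no larger preorder does. We show that explicit (Borel) maximal preorders exist, and that none is utilitarian or satisfies the Pigou--Dalton principle. A nondecreasing, left-continuous utility function is respected, on changes affecting finitely many people, by some Borel maximal preorder if and only if it has finite range. If a Borel maximal preorder ranks all such changes, and does so independently of the unaffected, then it ranks them first by a weighted count of the people above finitely many thresholds.
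\end{abstract}

\section{Introduction}

Efficiency and impartiality are hard to combine in an infinite population. With an interval of welfare levels, Strong Pareto and Finite Anonymity admit no real-valued social welfare function \citep{bm03}. They admit complete orders \citep{svensson}, but none that can be explicitly described \citep{zame,lauwers10}. The criteria in use are therefore incomplete preorders, or social welfare relations (SWRs).

\citet{gl} proposed a way to defend this incompleteness. They express impartiality by Permutation Invariance: relabeling the individuals in two distributions alike does not affect the comparison. Together with Strong Pareto, this rules out completeness altogether \citep{askell}. One can then ask no more of a criterion than that it be \emph{maximal}, so that no comparison can consistently be added. Goodman and Lederman show that the utilitarian Sum Preorder is the largest SWR satisfying the two axioms when there are two welfare levels. They obtain the same conclusion for finite-valued distributions by imposing a third axiom, Quasi-Independence.

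Their proposal raises two questions.

First, once the restriction to finite-valued distributions is lifted, can the standard be met by a criterion that one can write down? Zorn's Lemma supplies maximal relations. But if all of them were as non-constructive as complete orders are, little would be gained by replacing completeness with maximality.

Second, which views about distribution can meet it? Quasi-Independence builds in utilitarianism, and Goodman and Lederman ask whether egalitarian criteria admit maximality results too.

We study both questions for maximality relative to Strong Pareto and Permutation Invariance alone, allowing all distributions with values in a real interval. We take ``explicit'' to mean Borel.

The answer to the first question is yes (Theorem \ref{exist}). Fix a dense sequence of poverty lines, and compare two distributions by counting the people who cross each line, one line after another. The resulting relation is Borel and maximal.

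Our main result says that the absolute priority which this relation gives to thresholds is unavoidable (Theorem \ref{main}). Take any Borel maximal relation, any strictly monotone sequence of welfare levels, and a population with infinitely many people at each of these levels and none elsewhere. Then there is a loss to finitely many people for which no finite number of gains further along the sequence can compensate.

It follows that no Borel maximal relation contains the Sum Preorder, and that none satisfies the Pigou--Dalton principle or Hammond Equity. For nondecreasing, left-continuous $u$, some Borel maximal relation prefers every change to finitely many people that raises total $u$ exactly when $u$ has finite range (Corollary \ref{additive}). Finally, suppose that all changes to finitely many people are ranked, independently of the unaffected. Then a Borel maximal relation must rank them first by a weighted headcount at finitely many lines (Theorem \ref{headcount}). A form of sufficientarianism thus follows from assumptions that mention neither thresholds nor priority.

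Section \ref{setup} gives the framework and Section \ref{results} the results. Section \ref{limits} examines their limits, and Section \ref{related} compares them with earlier work. The main proofs are in the appendix.

\section{Setup and Motivation}\label{setup}

\subsection{Notation and Basic Definitions}

Let $X$ be a countably infinite set of individuals and $L\subseteq\mathbb R$ a nondegenerate interval of welfare levels. The set of \emph{worlds} is $W=L^X$, with the product topology. An SWR is a preorder $\succeq$ on $W$, with strict part $\succ$ and indifference $\sim$. It is \emph{Borel} if it is a Borel subset of $W\times W$. We write $w\ge v$ for the pointwise order, and $w>v$ if also $w\ne v$. Two worlds are \emph{finite variants} if they differ at only finitely many individuals.

\subsection{Strong Pareto and Permutation Invariance}

For a permutation $\pi$ of $X$, let $\pi(w)=w\circ\pi$.
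\begin{description}
\item[Axiom 1. Strong Pareto] If $w>v$, then $w\succ v$.
\item[Axiom 2. Permutation Invariance] If $w\succeq v$, then $\pi(w)\succeq\pi(v)$ for every permutation $\pi$.
\end{description}
An SWR satisfying both axioms is \emph{admissible}. An example is the Sum Preorder \citep{lv}: $w\succeq_{SP}v$ if the total loss $\sum_x(v(x)-w(x))^+$ is finite and no greater than the total gain $\sum_x(w(x)-v(x))^+$.

\subsection{Incompleteness and Maximality}

A \emph{move} is an ordered pair of levels, written $a\to b$. It is a \emph{gain} if $a<b$, a \emph{loss} if $a>b$, and \emph{idle} otherwise. A \emph{change} is a countable multiset of moves, and $+$ denotes the union of multisets. The change from $v$ to $w$ consists of the moves $v(x)\to w(x)$ for $x\in X$. An admissible relation \emph{approves} it if $w\succeq v$. By Axiom 2, approval depends only on the change.

A \emph{loop} is a nonempty list of moves $a_1\to b_1,\dots,a_n\to b_n$ with
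\[b_1\le a_2,\quad\dots,\quad b_{n-1}\le a_n,\quad b_n\le a_1.\]
It is \emph{strict} if one of these inequalities is strict. An idle move is a loop by itself, and a loss is a strict loop. A change is \emph{self-defeating} if it can be partitioned into loops of bounded length, at least one of them strict. The following is a version of the permutation arguments of \citet{askell}.

\begin{proposition}\label{loops}
No admissible relation approves a self-defeating change.
\end{proposition}
\begin{proof}
Suppose the change from $v$ to $w$ is self-defeating. Let $\sigma$ send each individual to the one who makes the next move in the loop. Then $\sigma$ has finite order and $\sigma(v)>w$. If $w\succeq v$, we obtain $v\prec\sigma(v)\prec\sigma^2(v)\prec\dots\prec v$.
\end{proof}

For instance, if infinitely many people rise from $a$ to $b$, infinitely many fall from $b$ to $a$, and no one else moves, both the change and its reverse are self-defeating. So every admissible relation is incomplete.

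\begin{definition}
An admissible relation is \emph{maximal} if no admissible relation properly contains it as a set of pairs.
\end{definition}

\section{Main Results}\label{results}

\subsection{Headcount Preorders}

Let $J\subseteq L$ be a nondegenerate interval. An SWR \emph{respects} $u:J\to\mathbb R$ if $w\succ v$ whenever $w$ and $v$ are finite variants, the affected individuals have levels in $J$ in both, and
\[\sum_{x:\,w(x)\ne v(x)}\bigl(u(w(x))-u(v(x))\bigr)>0.\]
A \emph{headcount function} is a nonconstant, nondecreasing function with finite range. A left-continuous headcount function on $L$ is a constant plus a positive combination of indicators of sets $\{a:a>t\}$, for finitely many $t$. We call these $t$ its \emph{lines}.

We use two kinds of preorder as tests. The \emph{line test} at $t$ weakly prefers $w$ to $v$ if only finitely many $x$ have $v(x)>t\ge w(x)$. It ties exactly when only finitely many people cross $t$. The \emph{sum test} for $u$ weakly prefers $w$ to $v$ if $u\circ w\succeq_{SP}u\circ v$.

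\begin{definition}[Headcount Preorder]
Let $u_1,u_2,\dots$ be left-continuous headcount functions on $L$ such that any two levels are distinguished by some $u_n$. List the line tests at the lines of $u_1$, then the sum test for $u_1$, then the line tests and sum test for $u_2$, and so on. Put $w\succeq_H v$ if all tests tie, or if the first test that does not tie strictly prefers $w$.
\end{definition}

The simplest example lets $u_n$ be the indicator of $\{a:a>t_n\}$, where $(t_n)$ enumerates the rationals in the interior of $L$.

\subsection{Two Conditions on Finite Variants}

The following conditions are assumed only in Theorem \ref{headcount}. They play no part in the definition of maximality.
\begin{description}
\item[Finite Completeness] Any two finite variants are comparable.
\item[Finite Separability] The comparison of two finite variants does not depend on the levels of the individuals at whom they agree.
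\end{description}
The Sum Preorder satisfies both. As \citet[Remark 2]{gl} recall, Finite Completeness and Axiom 2 imply Finite Anonymity: for a transposition $\tau$, each of $w\succeq\tau(w)$ and $\tau(w)\succeq w$ implies the other.

\subsection{The Theorems}

\begin{theorem}\label{exist}
Every Headcount Preorder is Borel and maximal. It respects $u_1$ and satisfies Finite Completeness and Finite Separability.
\end{theorem}

A \emph{ladder} is a strictly increasing or strictly decreasing sequence $p_0,p_1,\dots$ in $L$. Its terms are its \emph{rungs}. A world \emph{fills} the ladder if it takes each rung as a value infinitely often and takes no other values.

\begin{theorem}[Absolute Thresholds]\label{main}
Let $\succeq$ be Borel and maximal, and let $v$ fill a ladder $(p_n)$. There are $k,K\ge1$ such that $w\not\succeq v$ whenever $w$ is obtained from $v$ by
\begin{itemize}
\item lowering $K$ individuals from the higher of $p_0,p_k$ to the lower, and
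\item raising any finite number of others, each from one member of $\{p_n:n\ge k\}$ to another.
\end{itemize}
\end{theorem}

The \emph{Pigou--Dalton principle} says that $w\succeq v$ if $w$ results from a transfer of welfare from one person to another who remains worse off than the donor. Hammond Equity drops the requirement that the loss and the gain be equal, and so implies it.

\begin{corollary}\label{additive}\leavevmode
\begin{enumerate}
\item No Borel maximal relation respects a nondecreasing function with infinite range, and none contains the Sum Preorder.
\item A nondecreasing, left-continuous $u:L\to\mathbb R$ is respected by some Borel maximal relation if and only if its range is finite.
\item No Borel maximal relation satisfies the Pigou--Dalton principle.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{headcount}
Let $\succeq$ be Borel and maximal, and satisfy Finite Completeness and Finite Separability. On every nondegenerate interval $J\subseteq L$, it respects a headcount function, which is unique up to positive affine transformation.
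\end{theorem}

Taking $J=L$, there are finitely many thresholds such that lifting one person across one of them outweighs any finite number of losses that cross none. The theorem then applies again between consecutive thresholds.

\begin{remark}[Beyond Borel]
The proof of Theorem \ref{main} uses the Borel hypothesis only to make one selection continuously on a dense $G_\delta$ set. Otherwise it needs only ZF and Dependent Choice (DC). In the model of ZF+DC of \citet[Theorem 1]{solovay}, every family of nonempty sets of reals indexed by the reals has a Borel choice function off a meagre set. There, Theorem \ref{main} and its consequences hold for all maximal relations. So if an inaccessible cardinal is consistent, ZF+DC does not prove that the Sum Preorder is contained in any maximal relation.
\end{remark}

\section{Limitations of the Main Results}\label{limits}

\subsection{The Necessity of Explicitness}

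The union of a chain of admissible relations is admissible. By Zorn's Lemma, then, the Sum Preorder is contained in a maximal relation. So under the Axiom of Choice, Theorem \ref{main} fails without its Borel hypothesis.

\subsection{The Necessity of Infinite-Valued Worlds}

\begin{proposition}
On the set of finite-valued worlds, an explicitly defined maximal relation contains the Sum Preorder.
\end{proposition}
\begin{proof}
Rank finite variants by the Sum Preorder. Rank any other pair by the line test at the least $t$ that infinitely many people cross. On any three worlds this is a finite lexicographic combination of preorders, so it is transitive. It is clearly admissible and contains $\succeq_{SP}$.

Maximality follows as in Appendix \ref{proofexist}. A strict preference survives a slight lowering of one level in the better world. If a pair is unranked because of the test at $t$, all but finitely many of those who cross $t$ have both levels at least $t$, and the exchange argument applies to these people.
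\end{proof}

\subsection{The Size of Maximal Relations}

Maximality does not make comparisons common.

\begin{proposition}
Draw all the levels in $v$ and $w$ independently from one nondegenerate distribution. Almost surely, no admissible relation compares $v$ and $w$.
\end{proposition}
\begin{proof}
Almost surely there is a loss, and for each gain $a\to b$ both $[b,\infty)$ and $(-\infty,a]$ have positive probability. So almost surely each gain forms a loop with each of infinitely many losses. Set one loss aside and pair the gains with distinct other losses. This shows that the change is self-defeating. By symmetry, so is its reverse.
\end{proof}

\section{Related Work}\label{related}

\subsection{Comparison to Goodman and Lederman}

The closest work is \citet{gl}, from which we take the framework and the notion of maximality. On two levels a Headcount Preorder is their Counting Preorder. The exchange argument in the proof of Theorem \ref{exist} adapts the argument of \citet{askell} that they present. Their main theorem concerns maximality among relations that also satisfy Quasi-Independence. That is a different class, and our results do not concern maximality within it.

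\subsection{Comparison to Non-Constructivity Results}

\citet{zame} and \citet{lauwers10} show that complete, Paretian, finitely anonymous orders are non-constructive. \citet{dl} study the constructibility of complete orders under equity axioms. \citet{lauwers09} shows that maximal groups of Pareto-compatible permutations are non-constructive too. Theorem \ref{exist} shows that maximality of the relation, under Permutation Invariance, escapes this pattern.

Results about complete orders do not yield Theorem \ref{main}. A maximal relation may leave a pair unranked because ranking it would conflict with the relation's other verdicts. Most of our proof consists in extracting from such conflicts changes that the relation must approve.

\subsection{Comparison to Characterizations of Sufficientarianism}

For finite populations, \citet{amv} characterize the headcount ordering using an axiom that posits a threshold. \citet{cy} derive the sufficient set from an axiom that forbids compensating certain losses. In Theorem \ref{main} the failure of compensation is itself a conclusion. What we obtain is correspondingly less specific: Theorem \ref{headcount} allows several weighted thresholds, and ties may be broken further.

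\section{Conclusion}

Under Strong Pareto and Permutation Invariance, an explicit criterion on real-valued worlds can be maximal. It must then have an absolute threshold on every ladder. Those who accept utilitarianism or the Pigou--Dalton principle must give up maximality, give up explicitness, restrict the domain, or defend further axioms that narrow the field of competing relations.

Two questions remain. Theorems \ref{exist} and \ref{headcount} describe the leading term in the ranking of finite variants, but we have not determined exactly which ways of breaking its ties occur in Borel maximal relations. Nor have we classified what such relations can say when infinitely many people are affected.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{exist}}\label{proofexist}

Every test is a Borel, permutation-invariant preorder, so their lexicographic combination $\succeq_H$ is one too. If $w>v$, every test weakly prefers $w$ and some sum test does so strictly. Hence $\succeq_H$ is admissible. On finite variants all line tests tie and the sum tests evaluate finite sums. This gives the second sentence of the theorem.

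Let $\succeq'$ be an admissible relation containing $\succeq_H$. We first show that
\begin{equation}\label{strict}
v\succ_H w\quad\text{implies}\quad v\succ' w.
\end{equation}
Some $x$ has $v(x)>w(x)$. The tests up to the deciding one depend only on who is strictly above each of finitely many lines. We can therefore lower $v(x)$ slightly without affecting them, obtaining $v^-$ with $v>v^-\succ_H w$. Then $v\succ'v^-\succeq'w$.

It remains to treat worlds $v,w$ that $\succeq_H$ does not compare. A sum test is reached only when its sum has finitely many nonzero terms. So the first test that does not tie is a line test, at a line $t$ crossed by infinitely many people in each direction. The earlier lines divide $L$ into finitely many intervals, and all but finitely many people lie in the same interval in $v$ as in $w$. Among these people, let $U$ contain those who cross $t$ upward in passing from $v$ to $w$, and $V$ those who cross downward. All their levels lie in the one interval that the line $t$ divides.

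Let $\pi$ be an involution that exchanges $U$ with a subset of $V$, fixes infinitely many members of $V$, and fixes everyone else. Then $\pi(w)$ ties with $w$, and hence with $v$, on the earlier tests. From $v$ to $\pi(w)$, the exchanged people do not cross $t$, the fixed members of $V$ cross downward, and only finitely many others cross. Thus $v\succ_H\pi(w)$.

If $w\succeq'v$, then $w\succ'\pi(w)$ by \eqref{strict}. Applying $\pi$ gives $\pi(w)\succ'w$, which is impossible. So $\succeq'$ equals $\succeq_H$.\qed

\subsection{Proof of Theorem \ref{main}}

Define $\succeq^*$ on $(-L)^X$ by $w\succeq^*v$ if $-v\succeq-w$. This relation is Borel and maximal. It approves a change exactly when $\succeq$ approves the result of replacing each move $a\to b$ by $-b\to-a$. So we may assume that the ladder is increasing. We write $n$ for the rung $p_n$. From now on all moves are between rungs.

Let $I$ consist of infinitely many idle moves at each rung. A change $D$ is \emph{accepted} if $\succeq$ approves $D+I$. A change is \emph{tolerated} if it arises from an accepted change by replacing some disjoint pairs of moves $a\to b$, $b\to c$ with single moves $a\to c$. We use two facts.
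\begin{itemize}
\item Both classes are closed under finite sums. Indeed, two accepted changes can be carried out in succession on disjoint groups, the waiting group being absorbed into $I$.
\item No tolerated change is self-defeating. Undoing the replacements at most doubles the length of each loop, so Proposition \ref{loops} applies.
\end{itemize}
Suppose that the theorem fails. This means:
\begin{description}
\item[(H)] For all $k,K\ge1$ there is a finite multiset $G$ of gains between rungs $\ge k$ such that $K(k\to0)+G$ is accepted.
\end{description}
We construct a tolerated self-defeating change in four steps. The first three show that when a suitable change is not accepted, there are tolerated changes with many losses where it has many gains. The fourth combines two tolerated changes so that the losses of each cover the gains of the other.

\subsubsection{First Step: Cycles from Maximality}

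\begin{lemma}\label{cycle}
If $D$ is not accepted, there are $m\ge1$ and worlds $v_t,w_t$ $(t\in\mathbb Z)$, periodic in $t$ with period $m$, such that the change from $v_t$ to $w_t$ is $D+I$ and $w_t\preceq v_{t+1}$.
\end{lemma}
\begin{proof}
Add to $\succeq$ every pair whose change is $D+I$, and take the transitive closure. The result is permutation-invariant and properly contains $\succeq$, so it violates Strong Pareto. Hence there are worlds $y>z$ and a finite chain from $y$ to $z$, each link of which is either approved or an instance of $D+I$. At least one link is of the second kind. Close the chain with $z\preceq y$ and merge consecutive approved links, inserting reflexive links where needed.
\end{proof}

Call $D$ \emph{sparse} if it has no idle moves and only finitely many of its moves start or end at any one rung. For the next two steps, fix a sparse $D$ that is not accepted, and a cycle as in Lemma \ref{cycle}. The \emph{history} of $x$ is the periodic sequence of pairs $(v_t(x),w_t(x))$. We say that $x$ \emph{jumps} at time $t$ if $v_t(x)\ne w_t(x)$.

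\subsubsection{Second Step: Bounding Histories}

\begin{lemma}\label{bounded}
For each rung $b$, the histories that visit $b$ have a common upper bound.
\end{lemma}
\begin{proof}
Suppose not, and let $b$ be the least counterexample. Call an individual \emph{low} if her history visits a rung below $b$, and \emph{high} otherwise. The low histories have a common bound.

Choose distinct $x_1,x_2,\dots$ whose histories visit $b$ and have maxima tending to infinity. Since $D$ is sparse, we can pass to a subsequence such that, at each time $t$, the levels $v_t(x_n)$ and $w_t(x_n)$ either both equal a constant independent of $n$ or both tend to infinity. Shift time so that they equal $b$ at time $1$. Let $j\le m$ be the last time at which they tend to infinity. Choose $B$ above all these constants and all low histories.

\emph{Removing the unapproved links.} Let $F$ be the finite multiset of moves of $D$ that start or end at a rung $\le B$. There is a finite multiset $G$ of gains between rungs above $B$ such that $F+G$ is accepted. This is trivial if $F$ is empty. Otherwise apply (H) with $K=|F|$ and with $k$ above $B$ and all rungs in $F$. Each move $a\to a'$ of $F$ can then be carried out as $a\to k\to0\to a'$, and the first and last stages harm no one.

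Fix $t$, and let $Y_t$ contain those whose level is at most $B$ in $v_t$ or in $w_t$. Outside $Y_t$, both worlds take exactly the values above $B$, each infinitely often. So there is a permutation $\kappa_t$, fixing $Y_t$ pointwise, such that the change from $v_t$ to $\kappa_t(w_t)$ is $F+G+I$. Hence
\[v_t\preceq\kappa_t(w_t)\preceq\kappa_t(v_{t+1}).\]
Every $\kappa_t$ fixes the low individuals, and for $j<t\le m$ it fixes every $x_n$. Chain these comparisons using Axiom 2, from time $1$ to $j$ and from $j$ to $m+1$. This gives worlds
\[z\preceq w_j\preceq z',\]
where $z$ and $z'$ arise from $v_1$ by permuting high individuals, and $z'(x_n)=b$ for all $n$.

\emph{Producing a self-defeating change.} Choose distinct high individuals $y_n$ with $z(y_n)\to\infty$. Call a rung \emph{crowded} if infinitely many high individuals occupy it in $w_j$. All rungs above $B$ are crowded, so all but finitely many high individuals are on crowded rungs. Thinning first $(y_n)$ and then $(x_n)$, we may assume the following. All $x_n$ and $y_n$ are high and on crowded rungs, and $w_j(y_n)\le w_j(x_n)$. Each crowded rung holds infinitely many high individuals outside $\{y_n\}$, and infinitely many outside $\{x_n\}$.

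The map $y_n\mapsto x_n$ then extends to a permutation $\pi$ that fixes the low individuals and preserves $w_j$-levels outside $\{y_n\}$. We have $\pi(w_j)\ge w_j$, and so
\[z\preceq w_j\preceq\pi(w_j)\preceq\pi(z').\]
In the change from $z$ to $\pi(z')$, the low individuals are idle and all others stay at rungs $\ge b$. It includes the moves $z(y_n)\to b$, whose starting points tend to infinity. Each gain can be paired in a loop with its own loss of this form, with one such loss left over. So this approved change is self-defeating, contrary to Proposition \ref{loops}.
\end{proof}

\subsubsection{Third Step: The Extraction Lemma}

A loss \emph{spans} $[q,q']$ if it starts at or above $q'$ and ends at or below $q$.

\begin{lemma}[Extraction]\label{extract}
There are tolerated changes $R_1,\dots,R_m$ with the following property. Suppose $D$ contains $c$ copies of a gain $q\to q'$, and at most $N$ moves of $D$ end below $q'$. Then for some $i$, at most $mN$ moves of $R_i$ start below $q'$, and at least $c-mN$ losses of $R_i$ span $[q,q']$.
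\end{lemma}
\begin{proof}
Let \emph{stage $t$} be the approved change from $w_t$ to $v_{t+1}$. A move is \emph{common} at that stage if it occurs there infinitely often. Adding countably many copies of common moves leaves a stage unchanged as a multiset.

Call a history \emph{steady} if infinitely many people share it. Since $D$ is sparse, a steady history has no jumps, so it is a periodic sequence of rungs $(\rho_t)$. Its moves $\rho_t\to\rho_{t+1}$ are common. By Lemma \ref{bounded} and the pigeonhole principle, for every $t$ and $a$ some steady history has $\rho_t=a$.

Let $f_t(a)$ be the least endpoint of a common move of stage $t$ that starts at or above $a$. The function $f_t$ is nondecreasing. For $i\le t$ put $f_{i,t}=f_{t-1}\circ\dots\circ f_i$, with $f_{i,i}$ the identity. Every steady history satisfies $f_{i,t}(\rho_i)\le\rho_t$. Consequently
\begin{equation}\label{lap}
f_{i,t}(0)=0,\qquad\text{and}\qquad f_{i,t}(a)\le a\ \text{ when }t\equiv i\pmod m.
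\end{equation}

\emph{Construction.} We describe $R_1$. The change $R_i$ is obtained in the same way, starting from time $i$.

Each individual $x$ makes a list of moves in stages $1,\dots,m$. Cut this list just before stage $t$ whenever $x$ jumps at a time $t\in\{2,\dots,m\}$. Consider a resulting piece that begins in stage $t$ at rung $b$. Let its \emph{origin} be
\[\phi_t(b)=\max\{a\le b:f_{1,t}(a)\le b\},\]
which exists by \eqref{lap}. Note that $\phi_1(b)=b$. Complete the piece to a list with one move for each stage, as follows. Before it, put common moves that attain the successive values of $f_1,\dots,f_{t-1}$, beginning from the origin. After it, follow a steady history through the rung where it ends. In the completed list, the first move starts at or above the origin, and each later move starts at or above the end of its predecessor.

Take a population with one member for each completed list. At each stage, the lists together use the original moves of that stage and countably many extra common moves. They therefore realize that same approved change. Before and between stages, people only move up. By Strong Pareto and transitivity, the change that takes each member from the origin to the end of her list is approved.

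The individuals who never jump contribute a copy of $I$ to this change. So the moves contributed by the pieces of those who do jump form an accepted change. If $x$ jumps, but not at time $1$, her last piece ends at $v_1(x)=w_1(x)$, which is the origin of her first piece. Merge these two moves. Doing so for all such $x$ gives the tolerated change $R_1$.

Thus $R_1$ has one move for each jump at times $1,\dots,m$. If the jump occurs at time $t$ and ends at $b$, the move starts at $\phi_t(b)$. If that individual's next jump is at time $m+1$ and starts at $a$, the move ends at $a$.

\emph{Choosing $i$.} There is a time $i$ such that $f_{i,t}(q')\le q'$ for all $t\ge i$. (This is a variant of the cycle lemma of \citet{dm}.) Otherwise we could choose $i_0<i_1<\cdots$ with $f_{i_n,i_{n+1}}(q')>q'$ for each $n$. Monotonicity would give $f_{i_n,i_{n'}}(q')>q'$ whenever $n<n'$. Two of these times are congruent modulo $m$, which contradicts \eqref{lap}.

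Shift time so that this $i$ is $1$. Then $\phi_t(b)\ge q'$ whenever $b\ge q'$. At most $mN$ jumps at times $1,\dots,m$ end below $q'$, so at most $mN$ moves of $R_1$ start below $q'$. The $c$ jumps $q\to q'$ at time $m+1$ give $c$ distinct moves of $R_1$ that end at $q$. All but at most $mN$ of them span $[q,q']$.
\end{proof}

\subsubsection{Fourth Step: Proof of the Theorem}

Let $\Omega=(\mathbb Z\setminus\{0\})^{\mathbb N}$, with the product of the discrete topologies. For a finite sequence $s$ of nonzero integers, let $[s]$ be the set of its extensions in $\Omega$, and let $\|s\|$ be the sum of the absolute values of its terms.

Given $\alpha\in\Omega$, put $r_0=0$ and $r_{k+1}=r_k+|\alpha_k|$. \emph{Block $k$} consists of $|\alpha_k|$ copies of $r_k\to r_{k+1}$ if $\alpha_k>0$, and of $r_{k+1}\to r_k$ if $\alpha_k<0$. The sum $D_\alpha$ of the blocks is sparse. The blocks before block $k$ contain exactly $r_k$ moves.

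\emph{Certificates.} A \emph{certificate} for $\alpha$ consists of a sign $\varepsilon$, an integer $m\ge1$, and integers $i_k\in\{1,\dots,m\}$ and $h_k\ge0$ for $k\in\mathbb N$, subject to the following condition. There are tolerated changes $R_1,\dots,R_m$ such that, whenever $\alpha_k$ has sign $\varepsilon$:
\begin{enumerate}
\item[(i)] at most $mr_k$ gains of $R_{i_k}$ start below $r_{k+1}$, and they all end at or below $h_k$;
\item[(ii)] at least $|\alpha_k|-mr_k$ losses of $R_{i_k}$ span $[r_k,r_{k+1}]$.
\end{enumerate}
Every $\alpha$ has a certificate. If $D_\alpha$ is accepted, take $\varepsilon=-1$, $m=1$ and $R_1=D_\alpha$. If not, take $\varepsilon=+1$ and apply Lemma \ref{extract} with $N=r_k$.

Code a change by its multiplicities. A pair of worlds realizing $D+I$ can be chosen as a Borel function of $D$, so the accepted changes form a Borel set. The tolerated changes then form an analytic set, and so do the pairs consisting of an $\alpha$ and a certificate for it.

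By the Jankov--von Neumann theorem, an analytic subset of a product of two Polish spaces, all of whose vertical sections are nonempty, contains the graph of a Baire measurable function. Such a function has a continuous restriction to a dense $G_\delta$ set \citep[Theorems 18.1, 21.6 and 8.38]{kechris}. We may therefore choose certificates continuously on $Y=\bigcap_jO_j$, where $O_0\supseteq O_1\supseteq\cdots$ are dense and open in $\Omega$. Fix $s^*$ such that $\varepsilon$ and $m$ are constant on $Y\cap[s^*]$.

\emph{Fixing the index.} Let $s$ extend $s^*$ and have length $k$, and let $n\ge1$. Call $(s,n)$ \emph{$i$-good} if $s^\frown(\varepsilon n)$ has a finite extension $s'$ such that every $\alpha\in Y\cap[s']$ has $i_k=i$ and $h_k\le\|s'\|$. By density and continuity, every such pair is $i$-good for some $i\le m$.

Let $S_i$ contain those $s$ for which $(s,n)$ is $i$-good for infinitely many $n$. Every finite extension of $s^*$ lies in some $S_i$. After lengthening $s^*$, we may assume that for one fixed $i$, every finite extension of $s^*$ has an extension in $S_i$. Otherwise $m$ successive lengthenings would avoid all the $S_i$.

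\emph{Two interlaced sequences.} We choose extensions $s_0,s_1,\ldots\in S_i$ of $s^*$ with $[s_j]\subseteq O_j$, and write $q_j=\|s_j\|$. Begin with $s_0,s_1$ such that $0<q_0<q_1$. By (H), choose an accepted change
\[E=K(q_0\to0)+G,\qquad K=m(q_0+q_1)+1,\]
where $G$ is a finite multiset of gains between rungs $\ge q_0$. Given $s_0,\dots,s_{j+1}$, put $M_j=m(q_j+q_{j+1})+|G|$ and choose
\[n_j\ge mq_j+M_0+\dots+M_j\]
such that $(s_j,n_j)$ is $i$-good. Choose $s_{j+2}$ to extend a sequence $s'$ that witnesses this. Then $q_{j+2}\ge q_j+n_j>q_{j+1}$.

The sequences $\alpha^0=\bigcup_js_{2j}$ and $\alpha^1=\bigcup_js_{2j+1}$ lie in $Y\cap[s^*]$. For each of them take the $i$th tolerated change in a list witnessing its certificate, and let $R$ be the sum of the two. Apply (i) to the blocks that follow $s_j$ and $s_{j+1}$, and (ii) to the block that follows $s_j$. For every $j$ this gives:
\begin{enumerate}
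\item[(a)] at most $m(q_j+q_{j+1})$ gains of $R$ start below $q_{j+1}$, and they all end at or below $q_{j+3}$;
\item[(b)] at least $M_0+\dots+M_j$ losses of $R$ span $[q_j,q_{j+1}]$.
\end{enumerate}

\emph{The contradiction.} Call $[0,q_0],[q_0,q_1],[q_1,q_2],\dots$ the \emph{stretches}. A gain $a\to b$ \emph{overlaps} a stretch if the real interval $[a,b]$ meets its interior. To each gain of $R+E$ and each stretch that it overlaps, we assign a loss spanning that stretch, never using a loss twice.

Fewer than $K$ gains overlap $[0,q_0]$. For them we use the losses of $E$, and at least one is left over. We treat the other stretches in increasing order, using losses of $R$. At most $M_j$ gains overlap $[q_j,q_{j+1}]$, and at most $M_0+\dots+M_{j-1}$ losses of $R$ have already been used. By (b), enough remain.

A gain followed by its assigned losses, from the highest stretch to the lowest, is a loop. By (a), each gain of $R$ overlaps at most four stretches. Since $G$ is finite, these loops have bounded length. Every remaining move is idle or a loss, and so is a loop by itself. The unused loss of $E$ is a strict loop. Thus $R+E$ is both tolerated and self-defeating, a contradiction.\qed

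\subsection{Proof of Corollary \ref{additive}}

1. If $u$ is nondecreasing with infinite range, there is a ladder on which it is injective. For any $k$ and $K$, sufficiently many gains between $p_k$ and $p_{k+1}$ raise total $u$ by more than $K$ losses between $p_0$ and $p_k$ lower it. By Theorem \ref{main}, some such change is not even weakly preferred. Taking $u(a)=a$ gives the claim about the Sum Preorder.

2. Combine part 1 with Theorem \ref{exist}, taking $u_1=u$. A constant function is respected vacuously.

3. Take a decreasing ladder, a world $v$ filling it, and $k,K$ as in Theorem \ref{main}. Choose $n$ with $(p_0-p_k)/n\le p_{k+1}-p_{k+2}$. Let each of $K$ people at $p_0$ make $n$ transfers of size $(p_0-p_k)/n$, all to different people at $p_{k+2}$. Then raise the recipients to $p_{k+1}$. Pigou--Dalton and Strong Pareto would make the result at least as good as $v$, contrary to the theorem.\qed

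\subsection{Proof of Theorem \ref{headcount}}

Let $\Phi$ be the group of finitely supported integer-valued functions on $J$ with sum zero. Represent a move $a\to b$ by $\delta_b-\delta_a$, and a finite multiset of moves by the sum. Suppose two finite multisets have the same sum. After idle moves are added, they have the same starting levels and the same final levels. By Finite Separability and Finite Anonymity, they receive the same verdict.

So $\succeq$ determines a set of approved elements of $\Phi$. This set is closed under addition, and by Finite Completeness it contains $g$ or $-g$ for each $g$. It defines a complete, translation-invariant preorder on $\Phi$, also written $\succeq$, in which every gain is strictly positive. Let $e(a,b)\in\Phi$ be the gain from the lower of $a,b$ to the higher. Theorem \ref{main} implies:
\begin{description}
\item[$(*)$] There is no ladder in $J$ such that each $e(p_n,p_{n+1})$ is at most some multiple of $e(p_{n+1},p_{n+2})$.
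\end{description}
For on such a ladder, $Ke(p_0,p_k)$ would be at most a multiple of $e(p_k,p_{k+1})$, whatever $k$ and $K$ were.

We claim that there is a gain $e$ such that every element of $\Phi$ lies between two integer multiples of $e$. Fix $p\in J$. The elements $e(p,a)$ generate $\Phi$. If the claim fails, there are $a_0,a_1,\dots$ in $J\setminus\{p\}$ such that $e(p,a_{n+1})$ exceeds every multiple of $e(p,a_n)$. Pass to a subsequence on one side of $p$. It moves strictly away from $p$, and
\[e(a_n,a_{n+1})\preceq e(p,a_{n+1})\preceq e(p,a_{n+2})-e(p,a_{n+1})=e(a_{n+1},a_{n+2}).\]
This contradicts $(*)$.

Now apply H\"older's construction. For $g\in\Phi$ and $n\ge1$, let $c_n$ be the integer with $c_ne\preceq ng\prec(c_n+1)e$, and put $\lambda(g)=\lim_n c_n/n$. The map $\lambda$ is additive and nondecreasing, and $\lambda(e)=1$. By completeness, $\lambda(g)>0$ implies $g\succ0$. Hence $u(a)=\lambda(\delta_a-\delta_p)$ is nondecreasing, nonconstant, and respected by $\succeq$.

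If $u$ had infinite range, it would be injective on some ladder. Every $\lambda(e(p_n,p_{n+1}))$ would then be positive, contradicting $(*)$. So $u$ is a headcount function.

Finally, any other respected headcount function on $J$ induces a nonzero, additive, nondecreasing $\lambda':\Phi\to\mathbb R$. Applying $\lambda'$ to the inequalities that define $c_n$ gives $\lambda'=\lambda'(e)\lambda$. This proves uniqueness.\qed

\end{document}
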